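# Approximating Multi-Facility Minisum Location with Closest Distances to Disjoint Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the location of several facilities among $n$ pairwise disjoint, connected polygonal demand regions in the plane. Each region pays its weight times its closest distance to a facility. Let $D$ be the total weight divided by the smallest weight. For any fixed $\varepsilon>0$, we give a polynomial algorithm that comes within a factor $1+\varepsilon$ of the optimal $k$-facility cost by opening $O(k\log\log D)$ facilities. It also approximates the problem with a uniform charge per facility within $O(\log\log D)$.

Two lower bounds apply to both problems. For equal weights and polygons that need not be convex, the factor $\log\log n$ is optimal up to a constant, unless NP has quasi-polynomial algorithms. For disjoint triangles with arbitrary weights, no constant factor is possible unless P = NP, and neither $(\log n)^{1-\varepsilon}$ nor $(\log\log D)^{1-\varepsilon}$ is possible unless NP has randomized quasi-polynomial algorithms.

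**Résumé**

Nous étudions la localisation de plusieurs installations parmi $n$ régions polygonales connexes et disjointes du plan. Soit $D$ le rapport du poids total au plus petit poids. Pour $\varepsilon$ fixé, $O(k\log\log D)$ installations permettent d'approcher en temps polynomial le coût optimal de $k$ installations à un facteur $1+\varepsilon$ près. Si NP n'admet pas d'algorithmes probabilistes quasi polynomiaux, l'ordre $\log\log D$ est optimal pour des polygones quelconques de même poids, et presque optimal pour des triangles de poids arbitraires.

## 1 Introduction

This paper takes up a question left by Brimberg and Wesolowsky (2001), who located one facility among demand regions by minimizing the weighted sum of distances to their closest points. They proposed extending the model and its algorithms to several facilities and to other norms. We determine, up to small gaps, how well this can be done in polynomial time. Some background follows.

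With one facility and convex regions the objective is convex, and convergent methods are available: e.g., Mordukhovich and Nam (2011), and Chi and Lange (2014). With several facilities and demand *points*, there are approximation schemes both for a prescribed number $k$ of facilities and for a fixed charge per facility (Arora et al. (1998)). Those methods depend on the triangle inequality. It fails for closest distances, since one long region may be near two facilities that are far apart. After discretization one can still use the general methods of Hochbaum (1982) and Lin and Vitter (1992). These lose a factor $O(\log n)$, in the total cost and in the number of facilities, respectively.

The closest earlier work is that of Huang et al. (2021) on the unweighted minimax criterion for disjoint convex regions. They show that no approximation is possible with exactly $k$ facilities unless P = NP, but that $(1+\varepsilon)k$ facilities achieving the optimal radius can be found in polynomial time. If regions may cross, the problem includes hitting lines with few points, for which constant factors have recently been excluded (arXiv:2612.45013). For the minisum criterion with disjoint regions, we know of no earlier guarantee better than logarithmic. Nor do we know of a result excluding a constant factor in the number of facilities or in the fixed-charge cost.

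We show that the loss is governed by the ratio $D$ of the total weight to the smallest weight. A factor $O(\log\log D)$ suffices for disjoint connected polygonal regions of any shape (Theorem 1), also with convex area facilities and $l_p$ distances (Theorem 4). Under the complexity assumptions stated above, this is nearly optimal for weighted triangles (Theorem 2), which lie within the convex polygonal model of Brimberg and Wesolowsky. For equal weights and general polygons, the best possible factor is $\Theta(\log\log n)$ (Theorem 3). The algorithm adapts known techniques of geometric covering. The main new work is in the two lower bound constructions.

## 2 The Model

The demand regions $A_1,\dots,A_n\subset\Re^2$ are pairwise disjoint. Each is a connected union of finitely many closed, possibly degenerate, triangles. The vertices and the weights $w_i>0$ are rational and written in binary. For a finite set $X\subset\Re^2$ of facilities, let

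$$d_i(X)=\min_{x\in X,\;y\in A_i}\|x-y\|,\qquad W(X)=\sum_{i=1}^n w_i\,d_i(X), \tag{1}$$

where the norm is Euclidean.

The *$k$-facility problem* is to find $W_k^*=\min\{W(X):|X|\le k\}$. An *$(\alpha,\beta)$-approximation* is a polynomial algorithm that returns $X$ with $W(X)\le\alpha W_k^*$ and $|X|\le\beta k$. The *fixed-charge problem* is to minimize $f|X|+W(X)$ for a given $f>0$. We put $D=\sum_i w_i/\min_i w_i$, so that $D=n$ for equal weights. Factors such as $\log\log D$ are read as 1 when they are smaller than 1.

To describe the algorithm, assume $k\le n$, $\min_i w_i=1$ and $0<\varepsilon\le1$. Choose a symmetric convex rational polygon $B$ whose norm is within a factor $1+\varepsilon$ of the Euclidean norm. Until Theorem 1, distances are measured in this polygonal norm.

Let $g>0$ be a trial value for $W_k^*$. Define radii $r_0=0$, $r_1=\varepsilon g/D$ and $r_{s+1}=(1+\varepsilon)r_s$ for $s\ge1$, stopping at the first $r_\sigma\ge g$. Thus $\sigma=O(\varepsilon^{-1}\log(2D/\varepsilon))$. With $K_s=r_sB$, define the enlarged regions

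$$R_{is}=\{x:(x+K_s)\cap A_i\neq\emptyset\},\qquad s=0,\dots,\sigma. \tag{2}$$

Let $c_{is}=w_i(r_{s+1}-r_s)$ for $s<\sigma$. Let $\hat W(X)$ be the sum of the $c_{is}$ over those $R_{is}$ that $X$ misses. If $X$ meets every $R_{i\sigma}$, then $\hat W$ simply rounds each distance up to the next radius, and so

$$W(X)\le\hat W(X)\le(1+\varepsilon)W(X)+\varepsilon g. \tag{3}$$

Each $R_{is}$ is a union of convex polygons, one for each triangle of $A_i$. Let $P$ consist of the vertices of all these polygons and the crossing points of their edges. A facility may be moved to a vertex of the intersection of the polygons containing it. It then lies in $P$ and has left no $R_{is}$. This suggests the following linear program, in which $\mu$ assigns nonnegative masses to the points of $P$:

$$\min\ \sum_{i}\sum_{s<\sigma}c_{is}\max\{0,\,1-\mu(R_{is})\}\quad\text{subject to}\quad\mu(P)=k,\quad\mu(R_{i\sigma})\ge1\ \ \forall i. \tag{4}$$

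**Algorithm 1**

*Step 1:* Solve (4). If it is infeasible, reject $g$. Call $R_{is}$ *heavy* if $\mu(R_{is})\ge1/2$, and *light* otherwise.

*Step 2:* For each $s$, scan the heavy sets $R_{is}$ in nondecreasing order of mass. Keep a set $R$ unless $\mu(R\cap Q)>\mu(Q)/6$ for some $Q$ already kept for this $s$.

*Step 3:* Find $X_1\subset P$ that meets every $R_{is}$ having $\mu(R_{is}\cap Q)>\mu(Q)/6$ for some $Q$ kept for the same $s$.

*Step 4:* Find $X_2\subset P$, with $|X_2|\le2k$, such that the sum of the $c_{is}$ over the light sets missed by $X_2$ is at most the value of (4).

*Step 5:* Return $X=X_1\cup X_2$. □

By the rule in step 2, the set $X_1$ meets every heavy set. Its construction is given in the next section.

For step 4, draw $2k$ points independently from $\mu/k$. A set of mass $z<1/2$ is missed with probability at most $e^{-2z}\le1-z$, so the requirement holds in expectation. The conditional expectations are explicit, and the points may therefore be fixed deterministically one at a time.

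## 3 Approximation Properties

Disjointness enters through the following property. Its proof uses the familiar device of contracting Voronoi cells in a plane graph (e.g., see Cohen-Addad et al. (2016)).

**Property 1** *Fix $s$ and $J\subset\{1,\dots,n\}$. There is a simple planar graph on $J$ in which, for every $x\in P$, the set $J_x=\{i\in J:x\in R_{is}\}$ is empty or induces a connected subgraph.*

**Proof:** If $K_s=\{0\}$, then $|J_x|\le1$ and no edges are needed. Otherwise, let $\gamma$ be the gauge of $K_s$.

For each $x\in P$ and $i\in J_x$, draw a segment from $x$ to a point $a\in A_i$ with $\gamma(a-x)\le1$. Inside each $A_i$, $i\in J$, draw a nonempty connected finite union $Y_i$ of segments that contains all its points $a$. Subdivide the whole drawing to obtain a plane graph, and give length $\gamma(v-u)$ to a move along an edge from $u$ to $v$.

Take a forest of shortest paths leading to the vertices of $\bigcup Y_i$. Put a vertex in class $i$ if its root lies in $Y_i$. The $Y_i$ are disjoint and connected, so the classes are also disjoint and connected. Contracting them, and deleting loops and parallel edges, gives a planar graph on $J$.

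Consider a vertex $z$ on the segment from $x$ to $a\in A_i$. If its root is $a'\in Y_j$, then $\gamma(a'-z)\le\gamma(a-z)$. Hence

$$\gamma(a'-x)\le\gamma(z-x)+\gamma(a-z)=\gamma(a-x)\le1,$$

and $j\in J_x$. The segment therefore gives a walk within $J_x$ from the class of $x$ to $i$. □

The next count follows an argument of Pyrga and Ray (2008).

**Property 2** *Step 2 keeps at most $4k$ sets for each $s$.*

**Proof:** Apply Property 1 to the kept sets. Each $J_x$ spans at least $|J_x|-1$ edges. Multiplying by $\mu(x)$ and summing gives

$$\sum_Q\mu(Q)-k\le\sum_{\text{edges }QQ'}\mu(Q\cap Q').$$

By the order of the scan, $\mu(Q\cap Q')\le\min\{\mu(Q),\mu(Q')\}/6$. A simple planar graph has an orientation with outdegrees at most 3, so the right side is at most $\frac12\sum_Q\mu(Q)$. Thus $\sum_Q\mu(Q)\le2k$, and each term is at least $1/2$. □

The cost of handling all radii together is only logarithmic in their number. The same effect is exploited by Chan et al. (2012) and Bansal and Pruhs (2014).

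**Property 3** *Step 3 can be performed in polynomial time with $|X_1|=O(k\log(2\sigma))$.*

**Proof:** For fixed $s$, the sets $R_{is}$ cannot shatter ten points of $P$. Otherwise, identify the points with the edges of the complete graph on five vertices, and choose for each vertex a set containing exactly its incident edges. Property 1, applied to these five sets, would make that graph planar.

The $\varepsilon$-net theorem of Haussler and Welzl (1987) now gives an absolute constant $c$ with the following property. For any distribution on $P$ and any fixed $s$, a sequence of $c$ independent draws meets all the $R_{is}$ of probability greater than $1/6$, with probability at least $1/2$.

For a kept set $Q$, use the distribution $\mu$ conditioned on $Q$. Let $\phi_Q(x_1,\dots,x_j)$ be the probability of this success when the first $j$ points are prescribed. It is computable in polynomial time by enumeration.

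We build a sequence for each $Q$ in $c$ rounds, maintaining $\phi_Q\ge2^{-j-1}$ after round $j$. Call a next point *acceptable* for $Q$ if it maintains this inequality. The current value of $\phi_Q$ is the mean of its next value, which is at most 1. Hence the acceptable points have conditional probability at least $2^{-j-2}$, and $\mu$-mass at least $2^{-c-2}$.

Since $\mu(P)=k$, some point is acceptable for at least a fraction $2^{-c-2}/k$ of any collection of kept sets. There are at most $4k(\sigma+1)$ kept sets in all. After $\lceil2^{c+2}k\ln(4\sigma+4)\rceil$ greedy choices, at most $k$ of them lack a next point, and these receive one each.

After round $c$ every $\phi_Q$ is positive, and therefore equals 1. Let $X_1$ consist of all the points chosen. □

**Theorem 1** *For pairwise disjoint connected polygonal regions, Euclidean distances and $0<\varepsilon\le1$, a set $X$ with*

$$W(X)\le(1+\varepsilon)W_k^*,\qquad|X|=O\big(k(\log\log D+\log(2/\varepsilon))\big)$$

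*can be found deterministically in time polynomial in the input size and $1/\varepsilon$. The fixed-charge problem can be approximated within $O(\log\log D)$ in polynomial time.*

**Proof:** We work first in the polygonal norm. Once a facility and a triangle are selected for each region, minimizing $W$ is a linear program of polynomial size. Thus $W_k^*$ is zero or lies between $2^{-\pi}$ and $2^{\pi}$, for a known polynomial bound $\pi$. Run Algorithm 1 with every power of two in this range as $g$, and retain the best output.

Each output meets all heavy sets, including every $R_{i\sigma}$. By (3) and step 4, its cost is at most the value of (4).

If $g\ge W_k^*$, an optimal solution meets every $R_{i\sigma}$, because $w_i\ge1$. Moving it to $P$ shows that (4) has value at most $(1+\varepsilon)W_k^*+\varepsilon g$, and value zero if $W_k^*=0$. If $W_k^*>0$, one such trial has $g\le2W_k^*$. In either case we obtain cost at most $(1+3\varepsilon)W_k^*$.

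Returning to the Euclidean norm and dividing $\varepsilon$ by a constant proves the cost bound. Property 3 bounds $|X|$. For the fixed-charge problem, take $\varepsilon=1$ and try $k=1,\dots,n$. □

## 4 Covering Problems

Both lower bounds start from a 3SAT formula of size $\nu$. For $\alpha,\beta\ge1$, we say that a reduction has *gap $(\alpha,\beta)$* if it produces a location instance and numbers $k,C>0$ such that, with $M=4\alpha\beta C$:

(i) if the formula is satisfiable, then $W_k^*\le C$;

(ii) otherwise, every $X$ with $W(X)\le M$ has $|X|>2\beta k$.

In case (i), an $(\alpha,\beta)$-approximation returns a set with $|X|\le2\beta k$ and $W(X)\le M/2$. So does a $\beta$-approximation for the fixed-charge problem with $f=C/k$. Either algorithm would therefore decide satisfiability.

Let $\tau(H)$ be the smallest number of vertices meeting all edges of a hypergraph $H$. We need the reduction of Lund and Yannakakis (1994), and recall its proof in order to record the degree bounds.

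**Property 4** *For any integer $\ell\ge2$, one can construct in time $\nu^{O(\log\ell)}2^{O(\ell)}$ a hypergraph $H$ and an integer $\kappa$, such that $\tau(H)\le\kappa$ if the formula is satisfiable and $\tau(H)>\ell\kappa$ otherwise. All edge sizes and vertex degrees are at most $2^{O(\ell)}$.*

**Proof:** Take the clause–variable game for 3SAT-5 (Feige (1998)) and repeat it $u=O(\log\ell)$ times in parallel (Raz (1998)). Duplicate vertices so that its bipartite graph is $15^u$-regular, and let $\kappa$ be the number of vertices. Each vertex has at most $7^u$ labels. An edge $e=(v,v')$ is satisfied by labels $a,b$ when $\pi_e(a)=b$, for a given map $\pi_e$. Either all edges can be satisfied or, if the formula is unsatisfiable, every labelling satisfies less than a fraction $1/(32\ell^2)$.

Lund and Yannakakis construct a set $\Omega$ of size $2^{O(\ell)}$ with subsets $\Omega_b$, one for each label $b$. Any cover of $\Omega$ by at most $8\ell$ of these subsets and their complements uses both $\Omega_b$ and its complement for some $b$.

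The vertices of $H$ are the pairs (game vertex, label). For each $e=(v,v')$ and $z\in\Omega$, it has the edge

$$\{(v,a):z\notin\Omega_{\pi_e(a)}\}\cup\{(v',b):z\in\Omega_b\}.$$

The size and degree bounds follow, and a satisfying labelling gives a cover of size $\kappa$.

A cover of size at most $\ell\kappa$ gives more than $4\ell$ labels to at most a quarter of the game vertices. At least half of the game edges then have at most $4\ell$ labels at each end, and so have a consistent pair. Choosing one label at random from each list satisfies an expected fraction at least $1/(32\ell^2)$. Hence the formula is satisfiable. □

For convex regions we pass through the minimum label cut problem (e.g., see Zhang et al. (2011)). A *network* of depth $h$ has node layers $0,\dots,h$. Layer 0 is a single source and layer $h$ is a single sink, joined to it by at least one path. An arc of *level* $j$ runs from layer $j-1$ to layer $j$ and carries one of $m$ labels. The *multiplicity* $t$ is the largest number of arcs with the same level and label.

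A *cut* is a sequence $(U_1,\dots,U_h)$ of label sets such that every source–sink path has, for some $j$, its $j$th label in $U_j$. The network has *value* $u$ if some cut has all $|U_j|=u$, and every cut has $\sum_j|U_j|\ge hu$.

**Property 5** *(a) An $h$-uniform $h$-partite hypergraph $H$ yields a network of depth $h$ and value $\tau(H)$, whose multiplicity is the maximum degree of $H$. (b) Two networks with values $u$ and $u'$ yield a network of value $uu'$, in which the depths, numbers of labels and numbers of arcs are also multiplied.*

**Proof:** (a) The labels are the vertices. List each edge in the order of the parts, and add a separate source–sink path for each cyclic shift of this list. A vertex and a level determine the shift. A cut thus splits into $h$ covers of $H$, and has size at least $h\tau(H)$. Taking every $U_j$ equal to one minimum cover gives a cut.

(b) We use the standard substitution. Replace each arc of the first network, with label $v$, by a copy of the second in which each label $v'$ becomes $(v,v')$. The products $U_j\times U'_{j'}$ form a cut. Conversely, given any cut, the pairs $(j,v)$ whose copies are disconnected form a cut of the first network. There are at least $hu$ such pairs. Each accounts for at least $h'u'$ elements of the given cut, where $h'$ is the second depth. □

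Finally, we need a table that spreads the labels evenly. By adding unused labels, assume that $m$ is prime and that the labels form $\mathbb Z_m$. Let $[q]=\{0,\dots,q-1\}$. A *rectangle* is a product of two subsets of $[q]$. Call $F:[q]^2\to\mathbb Z_m$ *even* if each label occurs $q/m$ times in each row and column, and

$$|Z|\le m\,|Z\cap F^{-1}(v)|+\frac{q^2}{2m} \tag{5}$$

for every label $v$ and every union $Z$ of at most $t$ rectangles.

**Property 6** *An even table with $q\ge h$ can be constructed, in time polynomial in $q$, (a) deterministically with $q\le(hm2^t)^{O(1)}$, and (b) with probability at least $0.9$ with $q\le(hmt)^{O(1)}$.*

**Proof:** Index the rows and columns by $I\times\mathbb Z_m$, where $|I|\ge h$, and put

$$F((i,a),(i',a'))=F_0(i,i')+a+a'.$$

The row and column condition holds for every $F_0$.

(a) Let $I$ be a vector space over $\mathbb Z_m$ and let $F_0$ be the inner product, as in Lindsey's lemma (see Chor and Goldreich (1988)). For a nontrivial character $\chi$ of $\mathbb Z_m$, the matrix $\chi(F)$ has spectral norm $q|I|^{-1/2}$. Its sum over a rectangle is therefore at most $q^2|I|^{-1/2}$ in modulus. Grouping rows according to the rectangles they meet splits $Z$ into at most $2^t$ disjoint rectangles. Summing over characters gives

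$$\big|\,m|Z\cap F^{-1}(v)|-|Z|\,\big|\le m2^tq^2|I|^{-1/2}.$$

Thus $|I|\ge4^{t+1}m^4$ suffices.

(b) Choose the entries of $F_0$ independently and uniformly. Then $m|Z\cap F^{-1}(v)|/q^2$ is an average of $|I|^2$ independent variables in $[0,1]$, and its mean is $|Z|/q^2$. By Hoeffding's inequality, (5) fails with probability at most $\exp(-|I|^2/2m^2)$. There are at most $m4^{qt}$ pairs $(Z,v)$, and $q=m|I|$. Thus $|I|\ge10m^3t$ suffices. □

## 5 Convex Regions

We now convert a network $G$ of value $u$, an even table $F$ and an integer $M\ge1$ into a location instance.

Let $\Gamma$ be the layered graph whose nodes in layer $j$ are the words $(\eta_1,\dots,\eta_j,\xi_{j+1},\dots,\xi_h)\in[q]^h$. An arc of level $j$ replaces $\xi_j$ by any $\eta_j$, and has label $F(\xi_j,\eta_j)$. This is the butterfly graph, whose incidence pattern also underlies a construction of Pach and Tardos (2013).

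The paths through $\Gamma$ correspond to the pairs $(\xi,\eta)\in[q]^h\times[q]^h$. The $j$th arc of a path is determined by $\eta_1,\dots,\eta_j$ and $\xi_j,\dots,\xi_h$. The $q^{h+1}$ arcs of a level form $q^{h-1}$ *blocks*, each a complete bipartite graph labelled by $F$. Call a path *demanded* if its label sequence is that of a source–sink path in $G$.

There will be one region for each demanded path, placed along a ray from the origin. Its slope encodes $\eta$ and its starting position encodes $\xi$. The farther a facility lies beyond that starting position, the more accurately it must match the slope. This trade-off mirrors the way in which two paths of $\Gamma$ can share an arc.

Put $b=q+1$, $L=400M^2q$, $e_0=-1$, and $e_j=2b^{j-1}$ for $1\le j\le h$. For strings $\xi,\eta\in\{0,\dots,q\}^h$, define

$$T(\xi)=\sum_{j=1}^h\xi_jb^{j-1},\qquad\theta(\eta)=\sum_{j=1}^h\eta_jL^{-e_{j-1}-2}\in[0,1].$$

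If the longest common prefix of $\eta$ and $\eta'$ has length $j<h$, then summing a geometric series gives

$$\tfrac12L^{-e_j-2}\le|\theta(\eta)-\theta(\eta')|\le L^{-e_j-1}. \tag{6}$$

Number the demanded paths $i=1,\dots,n$. To path $i=(\xi,\eta)$ assign

$$A_i^0=\{(z,\theta(\eta)z):L^{T(\xi)}\le z\le L^{T(\xi)+e_h}\},\qquad\rho_i=L^{T(\xi)-2},\qquad w_i=1/\rho_i. \tag{7}$$

Some of these segments overlap, so we perturb them. Let $\delta=L^{-3b^h-2}/2n$. Let $A_i$ be the triangle with one vertex above the left end of $A_i^0$, on the ray of slope $\theta(\eta)+2i\delta$, and two vertices above the right end, on the rays of slopes $\theta(\eta)+(2i-1)\delta$ and $\theta(\eta)+2i\delta$. By (6) these intervals of slopes are pairwise disjoint, and hence so are the triangles.

All abscissae are at most $L^{3b^h}$. The distances from any point to $A_i$ and to $A_i^0$ therefore differ by at most $L^{-2}\le\rho_i$.

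Write $\Lambda=q^{h+1}/m$. The next two properties show that the number of facilities needed is $\Lambda u$, up to a constant factor.

**Property 7** *There is a set $X$ with $|X|\le3\Lambda u$ and $W(X)\le2n$.*

**Proof:** Take a cut with all $|U_j|=u$. For each $j$, the pairs $(a+1,a')$ with $F(a,a')\in U_j$ form a regular bipartite graph between $\{1,\dots,q\}$ and $[q]$. Its degree is $d=uq/m$. Split it into $d$ perfect matchings, and extend each by $0\mapsto q$. This gives permutations $\pi_{j1},\dots,\pi_{jd}$ of $\{0,\dots,q\}$.

For each $c\le d$ and $\xi'\in\{0,\dots,q\}^h$, put $\eta'_j=\pi_{jc}(\xi'_j)$ for all $j$, and open a facility at

$$\big(L^{T(\xi')},\ \theta(\eta')L^{T(\xi')}\big).$$

Since $q\ge h$, there are at most $d(q+1)^h\le3\Lambda u$ facilities.

A demanded path $i=(\xi,\eta)$ has $F(\xi_j,\eta_j)\in U_j$ for some $j$. Choose $c$ with $\pi_{jc}(\xi_j+1)=\eta_j$. Take $\xi'_l=\pi_{lc}^{-1}(\eta_l)$ for $l\le j$, and $\xi'_l=\xi_l$ for $l>j$. Then $\eta'$ agrees with $\eta$ in its first $j$ places, and

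$$T(\xi')-T(\xi)=b^{j-1}+\sum_{l<j}(\xi'_l-\xi_l)b^{l-1}\in[1,\,e_j-1].$$

The abscissa of this facility is thus within the range of $A_i^0$. By (6), its vertical distance from $A_i^0$ is at most $L^{-e_j-1}L^{T(\xi)+e_j-1}=\rho_i$. Hence $w_id_i(X)\le2$. □

**Property 8** *If $w_id_i(X)\le M$ for all $i$, then one can mark at most $3|X|$ arcs in each level of $\Gamma$ so that every demanded path contains a marked arc.*

**Proof:** Consider a facility $(z,\vartheta z)$ with $z>0$. Let $T^*$ be an integer nearest to $\log_Lz$, and let $\eta^*\in[q]^h$ minimize $|\theta(\eta^*)-\vartheta|$. For each $j$, mark the $j$th arcs of all paths $(\xi,\eta)$ satisfying

$$(\eta_1,\dots,\eta_j)=(\eta^*_1,\dots,\eta^*_j),\qquad T^*-e_j\le T(\xi)\le T^*. \tag{8}$$

The second condition allows at most three values of $\lfloor T(\xi)/b^{j-1}\rfloor$, and this number determines $\xi_j,\dots,\xi_h$. So the facility marks at most three arcs per level.

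Now let $i=(\xi,\eta)$ be demanded, and write $T=T(\xi)$. Some facility is within $2M\rho_i\le L^T/2$ of $A_i^0$. Its abscissa satisfies $L^T/2\le z\le2L^{T+e_h}$, so that $T\le T^*\le T+e_h$.

The vertical distance from this facility to the line of $A_i^0$ is at most $4M\rho_i$, and $z\ge L^{T^*-1/2}$. Therefore

$$|\theta(\eta^*)-\theta(\eta)|\le2|\vartheta-\theta(\eta)|\le8ML^{T-T^*-3/2}<\tfrac12L^{T-T^*-1}.$$

Let $j$ be the length of the longest common prefix of $\eta$ and $\eta^*$. If $j<h$, comparison with (6) gives $T^*-T\le e_j$, since the exponents are integers. For $j=h$ we already have this inequality. As $e_0=-1$ and $T^*\ge T$, we must have $j\ge1$, and (8) holds. □

**Property 9** *If $w_id_i(X)\le M$ for all $i$, then $|X|\ge\Lambda u/6$.*

**Proof:** Mark arcs as in Property 8. Consider a node $\omega$ of $\Gamma$ and a node $a$ of $G$ in the same layer. Call them *matched* if some path of unmarked arcs from layer 0 to $\omega$ has the same labels as some path from the source to $a$. All pairs in layer 0 are matched, and no pair in layer $h$ is.

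Fix a block of level $j$, and an arc $(a,a')$ of $G$ with level $j$ and label $v$. Consider the arcs $(\omega,\omega')$ of the block for which $\omega$ is matched to $a$ but $\omega'$ is not matched to $a'$. They form a rectangle. Every arc of this rectangle with label $v$ is marked, since otherwise it would extend the match.

Let $Z_v$ be the union of these rectangles over the arcs of $G$ with level $j$ and label $v$. There are at most $t$ of them, so (5) gives

$$\sum_v|Z_v|\le m\cdot(\text{number of marked arcs in the block})+q^2/2. \tag{9}$$

Choose a path $\omega_0,\dots,\omega_h$ uniformly from all paths of $\Gamma$, demanded or not. Let $U_j$ be the set of labels $v$ for which its $j$th arc belongs to the set $Z_v$ of its block.

We claim that $(U_1,\dots,U_h)$ is always a cut of $G$. Indeed, for any source–sink path $a_0,\dots,a_h$, there is a first $j\ge1$ at which $\omega_j$ and $a_j$ are not matched. By definition, the label of the $j$th arc of that path belongs to $U_j$.

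The $j$th arc of the random path is uniform in its level. Summing (9) over the blocks shows that the mean of $|U_j|$ is at most $3|X|/\Lambda+1/2$. Since every cut has size at least $hu$, we obtain $u\le3|X|/\Lambda+1/2$. The result follows because $u\ge1$. □

**Theorem 2** *Let the demand regions be pairwise disjoint triangles with arbitrary positive weights.*

*(i) Unless P = NP, there is no constant $\beta$ for which the $k$-facility problem has a $(2^n,\beta)$-approximation or the fixed-charge problem has a polynomial $\beta$-approximation.*

*(ii) Unless NP has randomized quasi-polynomial algorithms, the same is true for $\beta=(\log n)^{1-\varepsilon}$ and for $\beta=(\log\log D)^{1-\varepsilon}$, for every fixed $0<\varepsilon<1$.*

**Proof:** Let $\beta$ be an integer. Suppose that $G$ has value at most $u_0$ when the formula is satisfiable, and greater than $36\beta u_0$ otherwise. The number $n\le q^{2h}$ depends only on $G$ and $F$, so we may take

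$$k=3\Lambda u_0,\qquad C=2n,\qquad M=4\cdot2^n\beta C.$$

Properties 7 and 9 give a reduction with gap $(2^n,\beta)$. If $\beta$ is constant or at most $h$, the instance can be written in time $q^{O(h)}$. Also, since $D\le nL^{b^h}$,

$$\log n=O(h\log q),\qquad\log\log D=O(h\log q). \tag{10}$$

(i) Apply Property 4 with $\ell=36\beta$. Colour the vertices greedily with a constant number $h$ of colours, so that no edge repeats a colour. Complete each edge with new private vertices of the missing colours, which does not change $\tau$. Property 5(a) gives the required network with $h$ and $t$ constant. By Property 6(a), the reduction is deterministic and polynomial.

(ii) Sachdeva and Saket (2011) prove a gap for $h_0$-uniform $h_0$-partite hypergraphs, with the partition given. For every $h_0\ge4$, it implies that distinguishing $\tau\le\kappa$ from $\tau>\kappa h_0/4$ is NP-hard. (The polynomially bounded vertex weights in their construction are removed by duplicating vertices.)

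Fix $h_0\ge4^{3/\varepsilon}$. Apply Property 5(a), and then form the $r$-fold product by Property 5(b). Here $r$ is the least integer for which $h=h_0^r\ge(\log\nu)^{4/\varepsilon}$. The gap between the values becomes $(h_0/4)^r\ge h^{1-\varepsilon/3}$. For large $\nu$ we may therefore use $\beta=\lceil h^{1-2\varepsilon/3}\rceil$.

We have $m,t\le\nu^{O(r)}$ and $r=O(\log\log\nu)$. Property 6(b) gives $\log q=O(r\log\nu)=o(h^{\varepsilon/3})$. By (10), both $\log n$ and $\log\log D$ are at most $h^{1+\varepsilon/3}$ for large $\nu$, so their $(1-\varepsilon)$th powers are at most $\beta$. The running time $q^{O(h)}$ is quasi-polynomial in $\nu$. □

The proofs of Properties 7 and 9 concern each term $w_id_i(X)$ separately. The bounds on the number of facilities therefore also hold for the weighted minimax criterion. In particular, the scheme of Huang et al. (2021) cannot be extended to arbitrary weights unless P = NP.

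## 6 Equal Demands

The preceding construction uses very unequal weights, as Theorem 1 shows it must in order to give a nearly logarithmic bound. We now take all $w_i=1$ and allow the regions to bend.

Let $H$ be a hypergraph with $N$ vertices and edges in total. Suppose its edges are divided into $\sigma$ nonempty classes, each consisting of pairwise disjoint edges. Given an integer $M\ge1$, put

$$\delta_1=1,\qquad a_s=\frac{\delta_s}{16N},\qquad\delta_{s+1}=\frac{a_s}{4M}.$$

In this section, distances other than those in $W$ are measured in the maximum norm.

A *track* of mesh $\delta$ is a simple directed path along the square grid of that mesh. It carries a *station* for each vertex of $H$, and the stations are midpoints of distinct grid edges of the path.

For $0\le\lambda\le\delta/4$, the *parallel at offset $\lambda$* is obtained by shifting each maximal straight piece a distance $\lambda$ to its left, and extending or shortening it to meet its neighbours. Nonconsecutive pieces of a track are at least $\delta$ apart. It follows that the parallels are simple, and that those at offsets $\lambda$ and $\lambda'$ are at least $|\lambda-\lambda'|$ apart.

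Begin with a straight track $\Pi_1$ of mesh 1 and length $O(N)$, with stations $p_1(v)$ three units apart. Given $\Pi_s$ of mesh $\delta_s$, let $E_1,\dots,E_c$ be the edges of class $s$, and proceed as follows.

(a) The *band* of $E_i$ is the union of the parallels with offsets in $[2ia_s,\,2ia_s+\delta_{s+1}]$, shortened by $a_s$ at both ends.

(b) *Lane $i$* is the full parallel at offset $(2i-1)a_s$. Join consecutive lanes by straight crosspieces, alternately at their final and initial ends. This gives one simple path that winds around the bands.

(c) For $v\in E_i$, take the piece of lane $i$ of length $\delta_{s+1}$ that begins opposite $p_s(v)$. Replace it by a rectangular *detour* to the left, reaching offset $2ia_s-\delta_{s+1}$. The midpoint of the tip is the new station $p_{s+1}(v)$. If $v$ is in no edge of the class, use the midpoint of the corresponding piece of lane 1, without a detour.

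The result is a track $\Pi_{s+1}$ of mesh $\delta_{s+1}$. The stated offsets give the following facts.

(F1) Everything built at stage $s$ is within $\delta_s/4$ of $\Pi_s$. The new station and any detour of $v$ are within $\delta_s/4$ of $p_s(v)$. By summing, the same statements hold for all stages from $s$ onward, with $\delta_s/2$ in place of $\delta_s/4$.

(F2) Bands of class $s$ are at least $a_s$ apart, and at least $\delta_{s+1}$ from $\Pi_{s+1}$.

(F3) The band of an edge $E$ of class $s$ is at least $a_s/2$ from all of $\Pi_{s+1}$, except for the detours of the vertices of $E$.

By (F1) and (F2), all the bands are disjoint. In each band of class $s$, choose $1/\delta_{s+1}$ disjoint closed intervals of offsets, each of length $\delta_{s+1}^2/2$. The corresponding narrower bands are the demand regions. They are simple rectilinear polygons of weight 1.

The construction lies on a grid of mesh $\delta_{\sigma+1}^2/2$ in a box of side $O(N)$. Its size, and the time needed to produce it, are therefore

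$$(NM)^{O(\sigma)}. \tag{11}$$

**Property 10** *Some set of $\tau(H)$ facilities has $W(X)\le3N$. Every set with $W(X)\le M$ has $|X|\ge\tau(H)/2$.*

**Proof:** Open facilities at the final stations of a minimum cover. Suppose that $v$ belongs to this cover and to an edge $E$ of class $s$. The point $p_{s+1}(v)$ is within Euclidean distance $2\delta_{s+1}$ of each region in the band of $E$. By (F1), the final station of $v$ is within Euclidean distance $\delta_{s+1}$ of this point. Thus each band contributes at most 3 to $W$.

Conversely, let $W(X)\le M$. A band of class $s$ contains $1/\delta_{s+1}$ regions, so some facility is within $M\delta_{s+1}=a_s/4$ of it. Say that such a facility *serves* the edge. By (F2), a facility serves at most one edge of each class.

Suppose that $x$ serves an edge $E$ of class $s$, and also an edge of a later class $s'$. By (F1), some point $y\in\Pi_{s+1}$ satisfies

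$$\|x-y\|_\infty\le a_{s'}/4+\delta_{s+1}/2<\delta_{s+1}\le a_s/4.$$

Then $y$ is less than $a_s/2$ from the band of $E$. By (F3), it lies on the detour of some $v\in E$. By (F1) again, $x$ is less than 1 from $p_1(v)$.

At most one vertex $v$ has this last property. Hence all edges served by $x$, except possibly the one of latest class, contain a common vertex. Two vertices per facility therefore cover $H$. □

**Theorem 3** *Let the demand regions be pairwise disjoint simple rectilinear polygons with equal weights.*

*(i) Unless P = NP, there are no constants $\alpha,\beta$ for which the $k$-facility problem has an $(\alpha,\beta)$-approximation, and the fixed-charge problem has no polynomial constant-factor approximation.*

*(ii) There is a constant $c>0$ such that, unless NP has deterministic quasi-polynomial algorithms, the $k$-facility problem has no $(2^{\sqrt{\log n}},\,c\log\log n)$-approximation, and the fixed-charge problem has no polynomial $(c\log\log n)$-approximation.*

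**Proof:** Take $H$ from Property 4. Greedy colouring divides its edges into $\sigma=2^{O(\ell)}$ classes of disjoint edges. Let $\ell\ge4$, let $\alpha\ge1$ be an integer, and put

$$k=\kappa,\qquad C=3N,\qquad\beta=\ell/4,\qquad M=4\alpha\beta C.$$

Property 10 gives a reduction with gap $(\alpha,\beta)$. When $\ell$ and $\alpha$ are constant, it is polynomial by (11). This proves (i).

For (ii), take $\ell=\lceil\log\log\nu\rceil$. For large $\nu$ we have $\log N\le(\log\nu)^2$ and $\sigma\le(\log\nu)^{c_1}$, where $c_1$ is an absolute constant. Choose $\log_2\alpha=\lceil(\log\nu)^{c_1+2}\rceil$.

By (11), the logarithms of $n$ and of the running time are $O((\log\nu)^{2c_1+2})$. The reduction is thus quasi-polynomial. Moreover, $2^{\sqrt{\log n}}\le\alpha$ for large $\nu$, and $\log\log n=O(\beta)$. □

Since $D=n$ here, Theorems 1 and 3(ii) agree up to a constant factor.

## 7 Area Facilities

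Suppose that each facility is a translate $x+S$ of a given convex rational polygon $S$ with the origin in its interior. Distance is now measured between the closest points of $x+S$ and $A_i$. In the polygonal norm, it is at most $r$ exactly when $x+S+rB$ meets $A_i$.

We therefore put $K_s=S+r_sB$ in (2). The sets $R_{i0}$ are the enlarged areas of Brimberg and Wesolowsky (2001), and they may overlap. This causes no difficulty, because Property 1 requires only the original regions to be disjoint.

**Theorem 4** *Theorem 1 remains true when the facilities are translates of such a polygon $S$, and when the Euclidean norm is replaced by any fixed $l_p$ norm, with $p\ge1$ rational or $p=\infty$. The constants do not depend on $S$.*

**Proof:** The proof of Property 1 uses only that $\gamma$ is a gauge, and does not use symmetry. It therefore applies to $S+r_sB$. The sets $R_{is}$ remain unions of polynomially many convex polygons, and the problem with fixed assignments remains a linear program. The choice of norm enters only through the approximating polygon $B$. The rest of Sections 2 and 3 is unchanged. □

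Theorems 2 and 3 also hold for point facilities in these norms, since a constant distortion of distances is absorbed by enlarging $C$ and $M$.

## 8 Conclusions

The minisum model with closest distances has been extended to several point or convex area facilities among disjoint connected polygonal regions. Nearly optimal transportation cost can be achieved with $O(\log\log D)$ times as many facilities, and the same factor bounds the loss in the fixed-charge problem. Under the stated complexity assumptions, this factor has the best possible order for general polygons of equal weight. Its exponent cannot be lowered even for weighted triangles. The approximation schemes known for demand points therefore have no counterpart for disjoint convex market areas with arbitrary weights.

The running time of Algorithm 1 is a polynomial of high degree, and we have not tried to reduce it. Neither lower bound covers regions that are both convex and equally weighted. Whether a constant factor is possible in that case remains open.
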